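# A Short Regret Analysis of Feature Perturbation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\tilde O(d\sqrt{\kappa_*T}+d^2/\kappa)$ high-probability regret bound of Yi and Oh for feature perturbation in generalized linear contextual bandits. The confidence width of the selected arm is monotone in a single Gaussian variable, so all regret can be charged to the optimistic rounds. One elliptical potential then controls those rounds. The proof needs no warm-up set and no self-bounding inequality. It applies to the original algorithm and tuning, including adaptively chosen arm sets and unbounded rewards.

## 1 Introduction

In a generalized linear bandit (GLB), a learner repeatedly chooses among feature vectors, and the mean reward is a known link function of an unknown linear score [7]. The slope of the link determines both the cost of a mistake and the information in an observation. Sharp regret bounds therefore involve the average slope $\kappa_*$ at the optimal arms, and confine the worst-case slope $\kappa$ to a lower-order term [2, 9].

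Yi and Oh [12] obtained such a bound for a randomized algorithm, GLM-FP, which explores by perturbing features. Its analysis faces two obstacles. Only a fraction of the rounds are guaranteed to be optimistic, and the Hessian that scales the perturbation is reweighted after every observation. The original proof separates warm-up rounds, reduces the remaining regret to six sums and two martingales, and finally solves an inequality with the regret on both sides. This raises a question: *can GLM-FP be analyzed almost as directly as linear UCB?*

We show that it can. Our contributions are the following.

- **Reduction to optimistic rounds.** Two optimality inequalities compare the selected arm with the upper confidence bound (UCB) arm. Together with a Chernoff bound, they remove all other rounds from the analysis.
- **One potential and no recursion.** We compare the weights of one Gram matrix directly with the slopes at the optimal arms. Cauchy–Schwarz then produces $\kappa_*T$ itself.
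- **A complete proof with explicit constants.** We prove every bandit-specific ingredient, including the confidence bound and the potential inequality.

## 2 Related works

Faury et al. [6] used self-concordance to remove $1/\kappa$ from the leading term for logistic bandits. Abeille et al. [2] gained the factor $\sqrt{\kappa_*}$ through a second-order expansion and a self-bounding inequality. Lee et al. [9] treated general self-concordant GLBs, and we borrow two of their ideas, both also used in [12]. One is their confidence bound. The other is to weight each observation by the smallest slope it can receive in the future. Our use of the smaller of two slopes is related to a case distinction of Zhang et al. [13].

Paying for all rounds through a constant probability of optimism is standard for Thompson sampling [3, 4]. In our proof, the UCB arm plays the role of the least uncertain unsaturated arm of Agrawal and Goyal [4]. Multiplying all confidence widths by a shared random scalar is the RandUCB scheme of Vaswani et al. [11], whose GLB bound has $1/\kappa$ in its leading term.

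Two recent analyses are close in spirit but concern other algorithms. Kitamura et al. [8] modify linear Thompson sampling so that it can be compared with UCB in expectation. Perneczky et al. [10] prove a variance-sensitive bound for Thompson sampling on a fixed arm set, comparing slopes with the optimal one after a forced warm-up. Both use multiplicative martingale bounds like our Lemma 3, and both regret bounds scale as $d^{3/2}$. To our knowledge, [12] contains the only previous proof of the theorem considered here.

## 3 Preliminaries

**Notations.** We write $\|x\|_A=\sqrt{x^\top Ax}$ and $[T]=\{1,\dots,T\}$. The symbol $\tilde O$ suppresses logarithmic factors and treats $S,\mathcal L_\mu,M_\mu$ from Section 5 as constants.

**Generalized linear contextual bandit.** In round $t$, the learner sees a nonempty compact arm set $\mathcal X_t\subseteq\mathcal X\subset\mathbb R^d$, which may depend on the past. It selects $x_t\in\mathcal X_t$ and receives a reward $r_t$ with conditional density
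$$\exp\big(r\,x_t^\top\theta^*-g(x_t^\top\theta^*)\big)$$
with respect to a fixed base measure, where $\theta^*\in\Theta$ is unknown. With $\mu=\dot g$, the reward has mean $\mu(x_t^\top\theta^*)$ and variance $\dot\mu(x_t^\top\theta^*)$. For an optimal arm $x_{t*}\in\mathcal X_t$, the regret is
$$R(T)=\sum_{t=1}^T\big(\mu(x_{t*}^\top\theta^*)-\mu(x_t^\top\theta^*)\big).$$
The negative log-likelihood, its minimizer and the regularized Hessian are
$$L_t(\theta)=\sum_{s<t}\big(g(x_s^\top\theta)-r_sx_s^\top\theta\big),\qquad \hat\theta_t\in\arg\min_{\theta\in\Theta}L_t(\theta),\qquad \hat H_t=\lambda I+\sum_{s<t}\dot\mu(x_s^\top\hat\theta_t)x_sx_s^\top .$$
We minimize over $\Theta$, as in Section 3 and the analysis of [12]. The pseudocode there writes $\mathbb R^d$, where a minimizer need not exist. All ties are broken measurably.

## 4 Algorithm: GLM-FP

Given $\lambda>0$ and scales $c_t$, round $t$ of GLM-FP [12] proceeds as follows.

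1. Compute $\hat\theta_t$ and the widths $w_t(x):=c_t\|x\|_{\hat H_t^{-1}}$.
2. Draw a fresh $\zeta_t\sim\mathcal N(0,I)$, and set $\tilde x=x+w_t(x)\,\zeta_t/\|\hat\theta_t\|$ for each $x\in\mathcal X_t$.
3. Play an arm maximizing $\mu(\tilde x^\top\hat\theta_t)$.

Since $\mu$ is strictly increasing, this rule is
$$x_t\in\arg\max_{x\in\mathcal X_t}\big\{x^\top\hat\theta_t+z_tw_t(x)\big\},\qquad z_t:=\zeta_t^\top\hat\theta_t/\|\hat\theta_t\|. \tag{1}$$
If $\hat\theta_t=0$, step 2 is undefined, and we use (1) with $z_t$ equal to the first coordinate of $\zeta_t$.

Let $\mathcal F_t$ contain everything that precedes the draw of $\zeta_t$, including $\mathcal X_t$. Given $\mathcal F_t$, the variable $z_t$ is standard normal. We call round $t$ *optimistic* if $z_t\ge1$, and write $\mathcal T$ for the set of optimistic rounds. Each round is optimistic with conditional probability $p:=\mathbb P(\mathcal N(0,1)\ge1)>2/13$.

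## 5 Regret analysis of GLM-FP

We use the assumptions of [12], but keep a general parameter radius $S$ where that paper sets $S=1$.

**Assumption 1 (Boundedness).** The sets $\mathcal X$ and $\Theta$ are compact, with $\|x\|\le1$ on $\mathcal X$ and $\|\theta\|\le S$ on $\Theta$.

**Assumption 2 (Self-concordance).** The link $\mu$ is strictly increasing and twice differentiable. On the interval $J$ spanned by $\{x^\top\theta:x\in\mathcal X,\theta\in\Theta\}$, it satisfies $0<\dot\mu\le\mathcal L_\mu$ and $|\ddot\mu|\le M_\mu\dot\mu$.

Assumption 2 is stated on an interval because it is applied between values of $x^\top\theta$, both here and in [12]. The confidence bound that [12] takes from [9] also requires $\Theta$ to be convex. We assume convexity in this section and remove it in Appendix B.

Set
$$Q:=M_\mu\mathcal L_\mu,\qquad B:=2S\mathcal L_\mu,\qquad D:=2d\log\Big(1+\frac{\mathcal L_\mu T}{d\lambda}\Big).$$
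On $J$, the slope $\dot\mu$ is $Q$-Lipschitz and $\mu$ varies by at most $B$. The four lemmas below are proved in Appendix A.

### 5.1 Confidence bound for the true parameter

Fix $\delta\in(0,1)$ and let $\delta'=\delta/(4T)$. The tuning of [12] is
$$c_t=\beta_t(\delta'):=\sqrt{4S^2\lambda+2(1+SM_\mu)W_t},\qquad W_t:=\log\frac1{\delta'}+d\log\frac{2eS\mathcal L_t}{d}, \tag{2}$$
where $\mathcal L_t:=\max\{d/(2S),\ \max_{\theta\in\Theta}\|\nabla L_t(\theta)\|\}$. The floor $d/(2S)$ comes from [9, Theorem 3.1]. It is not displayed in [12], but without it $\beta_1$ is undefined. Let $\bar\beta:=\max_{t\le T}c_t$.

**Lemma 1 (Confidence; after Lee et al. [9]).** With probability at least $1-\delta/2$, we have $\bar\beta^2=\tilde O(\lambda+d)$ and
$$|x^\top(\hat\theta_t-\theta^*)|\le w_t(x)\qquad\text{for all }t\in[T],\ x\in\mathbb R^d. \tag{3}$$

### 5.2 Monotonicity and subsampling

Let $y_t$ be the *UCB arm*: a maximizer of $x^\top\hat\theta_t+w_t(x)$ over $\mathcal X_t$, with ties broken toward the smallest width. Unlike $x_t$, it is $\mathcal F_t$-measurable. Write $\Delta_t:=(x_{t*}-x_t)^\top\theta^*\ge0$.

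**Lemma 2 (Monotonicity).** We have $w_t(x_t)\ge w_t(y_t)$ for $t\in\mathcal T$, and $w_t(x_t)\le w_t(y_t)$ otherwise. If (3) holds, then
$$\Delta_t\le(2+|z_t|)\max\{w_t(x_t),w_t(y_t)\}.$$

The optimistic rounds form a random subsample, so they capture a fixed share of any bounded, nonnegative, predictable sequence.

**Lemma 3 (Subsampling).** Let $Y_t\in[0,B]$ be $\mathcal F_t$-measurable. With probability at least $1-\delta/4$,
$$\sum_{t=1}^TY_t\le\frac2p\Big(\sum_{t\in\mathcal T}Y_t+B\log\frac4\delta\Big).$$

### 5.3 A single elliptical potential

The matrices $\hat H_t$ need not increase with $t$. We therefore give each observation the smallest slope that the current or any later estimate assigns to it:
$$a_t:=\min_{t\le\tau\le T}\dot\mu(x_t^\top\hat\theta_\tau),\qquad G_t:=\lambda I+\sum_{s<t}a_sx_sx_s^\top .$$
These weights depend on the future, but they enter only pathwise inequalities. Define
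$$b_t:=\bar\beta\|x_t\|_{G_t^{-1}},\qquad q_t:=\min\big\{1,\ a_t\|x_t\|^2_{G_t^{-1}}\big\}.$$

**Lemma 4 (Potential).** We have $\sum_{t=1}^Tq_t\le D$. If (3) holds, then for all $t\in[T]$,
$$w_t(x_t)\le b_t\qquad\text{and}\qquad\dot\mu(x_t^\top\theta^*)\le a_t+Qb_t.$$

### 5.4 Regret bound of GLM-FP

Let $v_t:=\dot\mu(x_{t*}^\top\theta^*)$. The two instance-dependent constants are
$$\kappa_*:=\frac1T\sum_{t=1}^Tv_t,\qquad\kappa:=\min_{x\in\bigcup_t\mathcal X_t,\ \theta\in\Theta}\dot\mu(x^\top\theta).$$

**Theorem 1.** Under Assumptions 1 and 2, run GLM-FP with $c_t=\beta_t(\delta')$ and $\lambda=O(d)$. With probability at least $1-\delta$,
$$R(T)=\tilde O\big(d\sqrt{\kappa_*T}+d^2/\kappa\big).$$
More precisely, let $\gamma:=2+\sqrt{2\log(2/\delta')}$. For convex $\Theta$ and any $\lambda>0$, with the same probability,
$$R(T)\le14\left(\gamma\bar\beta\sqrt{D\kappa_*T}+\frac{2Q\gamma^2\bar\beta^2D}{\kappa}+BD+B\log\frac4\delta\right). \tag{4}$$

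**Discussion of Theorem 1.** For $S=1$, the first statement is Theorem 1 of [12]. The number of arms does not appear. One could shorten an analysis by noting that all slopes on $J$ agree up to a factor $e^{2SM_\mu}$, but that would erase the distinction between $\kappa_*$ and $\kappa$. We do not use this shortcut, and (4) is polynomial in $S$, $M_\mu$ and $\mathcal L_\mu$.

### 5.5 Proof of Theorem 1

Since $\dot\mu$ is $Q$-Lipschitz, the regret of round $t$ is at most $\phi_t(\Delta_t)$, where
$$\phi_t(u):=\min\{B,\ v_tu+Qu^2/2\},\qquad u\ge0 .$$
This function is nondecreasing and $\mathcal F_t$-measurable, so Lemma 3 applies to $Y_t:=\phi_t(\gamma w_t(y_t))$. By the Gaussian tail bound, $2+|z_t|\le\gamma$ for all $t$ with probability at least $1-\delta/4$. We work on the intersection of this event with those of Lemmas 1 and 3, which has probability at least $1-\delta$.

**Step 1 (Charging the optimistic rounds).** By Lemma 2, the regret of a round $t\notin\mathcal T$ is at most $Y_t$. For $t\in\mathcal T$, Lemmas 2 and 4 give
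$$w_t(y_t)\le w_t(x_t)\le b_t\qquad\text{and}\qquad\Delta_t\le\gamma b_t,$$
so both $Y_t$ and the regret of that round are at most $\phi_t(\gamma b_t)$. Lemma 3 now yields
$$R(T)\le\sum_{t\in\mathcal T}\phi_t(\gamma b_t)+\sum_{t=1}^TY_t\le\Big(1+\frac2p\Big)\Big(\sum_{t\in\mathcal T}\phi_t(\gamma b_t)+B\log\frac4\delta\Big). \tag{5}$$

**Step 2 (Summing the optimistic rounds).** Let $t\in\mathcal T$. By Lemma 4 and $\gamma\ge2$,
$$v_t\le\dot\mu(x_t^\top\theta^*)+Q\Delta_t\le a_t+Q(1+\gamma)b_t\le a_t+\tfrac32Q\gamma b_t .$$
This bound trivially remains true with $v_t$ in place of $a_t$. Since $\min\{v_t,a_t\}\le\sqrt{v_ta_t}$, we obtain
$$v_t\le\sqrt{v_ta_t}+\tfrac32Q\gamma b_t,\qquad\text{and hence}\qquad\phi_t(\gamma b_t)\le\gamma\sqrt{v_t\,a_tb_t^2}+2Q\gamma^2b_t^2. \tag{6}$$
If $q_t<1$, then $a_tb_t^2=\bar\beta^2q_t$, and $b_t^2\le\bar\beta^2q_t/\kappa$ because $a_t\ge\kappa$. If $q_t=1$, then $\phi_t\le Bq_t$. In either case,
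$$\phi_t(\gamma b_t)\le\gamma\bar\beta\sqrt{v_tq_t}+\Big(\frac{2Q\gamma^2\bar\beta^2}{\kappa}+B\Big)q_t .$$
Now $\sum_tq_t\le D$, and Cauchy–Schwarz gives $\sum_t\sqrt{v_tq_t}\le\sqrt{\kappa_*TD}$. Substituting into (5) and using $1+2/p<14$ proves (4).

For $\lambda=O(d)$, both $\bar\beta^2$ and $D$ are $\tilde O(d)$. The terms containing $B$ are absorbed in $\tilde O(d^2/\kappa)$ because $\kappa\le\mathcal L_\mu$. This gives the stated rate. ∎

## 6 Where the proof becomes shorter

| Task | Yi and Oh [12] | This paper |
|---|---|---|
| Rounds with large width | Warm-up set and a counting lemma | Truncation at $B$ |
| Randomization | Conditioning on optimism and two Azuma bounds | UCB arm and one Chernoff bound |
| Curvature | Six sums and two auxiliary Gram matrices | One sum and one matrix |
| Obtaining $\kappa_*$ | Self-bounding inequality | Inequality (6) |
| Likelihood bound | Cited from [9] | Proved in Appendix A |

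The order of the two steps matters. After Step 1, only rounds with $\Delta_t\le\gamma b_t$ remain, and in these rounds the optimal slope is at most $a_t$ plus a multiple of $b_t$. Inequality (6) makes this comparison *before* Cauchy–Schwarz, so its error joins the second-order term. The original proof compares slopes *after* Cauchy–Schwarz, which puts the regret under a square root and forces a recursion.

The multiplicative form of Lemma 3 also removes a remainder. The Azuma step in [12] contributes a term of order at least $\mathcal L_\mu\sqrt T$, with no factor $\sqrt{\kappa_*}$. No such term appears in (4).

## 7 Conclusion

The regret bound for GLM-FP follows from a confidence bound, the monotonicity of the selected width, and one determinant calculation. Gaussianity enters only through a tail bound on $z_t$ and a lower bound on $\mathbb P(z_t\ge1\mid\mathcal F_t)$. The same proof therefore covers the other perturbation distributions allowed in [12], with the corresponding values of $\gamma$ and $p$.

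# Appendix

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

We follow the argument of [9], whose shrinking device goes back to [5].

**Likelihood.** Fix $t$, and let $\pi$ be the uniform distribution on $\Theta$ within its affine hull. For each $\theta$, the likelihood ratio $e^{L_t(\theta^*)-L_t(\theta)}$ has mean one. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta'$,
$$\int e^{L_t(\theta^*)-L_t(\theta)}\,d\pi(\theta)\le1/\delta'.$$
Let $\epsilon=d/(2S\mathcal L_t)\in(0,1]$. The set $(1-\epsilon)\hat\theta_t+\epsilon\Theta\subseteq\Theta$ has $\pi$-measure at least $\epsilon^d$. On this set, $L_t\le L_t(\hat\theta_t)+2S\mathcal L_t\epsilon=L_t(\hat\theta_t)+d$. Restricting the integral to it gives
$$L_t(\theta^*)-L_t(\hat\theta_t)\le\log(1/\delta')+d\log(e/\epsilon)=W_t. \tag{7}$$

**Ellipsoid.** Put $\eta=\theta^*-\hat\theta_t$, $m=2SM_\mu$, and $f(u)=L_t(\hat\theta_t+u\eta)$ for $u\in[0,1]$. Then
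$$f''(u)=\sum_{s<t}\dot\mu\big(x_s^\top\hat\theta_t+u\,x_s^\top\eta\big)(x_s^\top\eta)^2\ge e^{-mu}f''(0), \tag{8}$$
because $\log\dot\mu$ is $M_\mu$-Lipschitz on $J$ and $|x_s^\top\eta|\le2S$. Optimality of $\hat\theta_t$ over the convex set $\Theta$ gives $f'(0)\ge0$. By Taylor's formula and $e^{-u}\ge1-u$,
$$W_t\ge f(1)-f(0)\ge\int_0^1(1-u)f''(u)\,du\ge f''(0)\int_0^1(1-u)^{1+m}\,du=\frac{f''(0)}{2+m}.$$
Therefore
$$\|\eta\|_{\hat H_t}^2=f''(0)+\lambda\|\eta\|^2\le(2+m)W_t+4S^2\lambda=c_t^2 .$$
Cauchy–Schwarz and a union bound over $t$ give (3) with probability at least $1-\delta/4$.

**Size of the radius.** For all $t\le T$ and $\theta\in\Theta$,
$$\|\nabla L_t(\theta)\|\le\sum_{s=1}^T\big(B+|r_s-\mu(x_s^\top\theta^*)|\big).$$
Each reward has conditional variance at most $\mathcal L_\mu$, so the right side has mean at most $T(B+\sqrt{\mathcal L_\mu})$. By Markov's inequality, it is at most $(B+\sqrt{\mathcal L_\mu})/\delta'$ with probability at least $1-\delta/4$. On this event, (2) gives $\bar\beta^2=\tilde O(\lambda+d)$. ∎

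### A.2 Proof of Lemma 2

We use the usual exchange argument. Optimality of $y_t$ for the UCB score and of $x_t$ in (1) gives
$$w_t(x_t)-w_t(y_t)\ \le\ (y_t-x_t)^\top\hat\theta_t\ \le\ z_t\big(w_t(x_t)-w_t(y_t)\big). \tag{9}$$
Thus $(z_t-1)(w_t(x_t)-w_t(y_t))\ge0$, which orders the widths when $z_t\ne1$. For $z_t=1$, the ordering follows from the tie-breaking rule for $y_t$.

Under (3), we have $x_{t*}^\top\theta^*\le x_{t*}^\top\hat\theta_t+w_t(x_{t*})\le y_t^\top\hat\theta_t+w_t(y_t)$. Applying (3) to $x_t$ and then using (9),
$$\Delta_t\le(y_t-x_t)^\top\hat\theta_t+w_t(y_t)+w_t(x_t)\le(|z_t|+2)\max\{w_t(x_t),w_t(y_t)\}.\qquad∎$$

### A.3 Proof of Lemma 3

This is the standard Chernoff argument. Let $\xi_t=\mathbf 1\{z_t\ge1\}$. Since $1-e^{-u}\ge u/2$ on $[0,1]$,
$$\mathbb E\big[e^{-\xi_tY_t/B}\mid\mathcal F_t\big]=1-p\big(1-e^{-Y_t/B}\big)\le e^{-pY_t/(2B)}.$$
By successive conditioning, $\exp\big(\sum_{t=1}^T(p/2-\xi_t)Y_t/B\big)$ has mean at most one. It is therefore at most $4/\delta$ with probability at least $1-\delta/4$. Taking logarithms proves the claim. ∎

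### A.4 Proof of Lemma 4

The first claim is the elliptical potential calculation [1]. We have $\det G_{t+1}=\big(1+a_t\|x_t\|_{G_t^{-1}}^2\big)\det G_t$, and $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$. Telescoping and applying the AM–GM inequality to the eigenvalues gives
$$\sum_{t=1}^Tq_t\le2\log\frac{\det G_{T+1}}{\lambda^d}\le2d\log\frac{\operatorname{tr}G_{T+1}}{d\lambda}\le D.$$

For $t\le\tau\le T$, the definition of the weights gives $\hat H_\tau\succeq G_t$, and hence $w_\tau(x_t)\le b_t$. Taking $\tau=t$ proves $w_t(x_t)\le b_t$. Taking instead the $\tau$ that attains the minimum in $a_t$, and using (3), gives
$$\dot\mu(x_t^\top\theta^*)-a_t\le Q\,|x_t^\top(\theta^*-\hat\theta_\tau)|\le Q\,w_\tau(x_t)\le Qb_t.\qquad∎$$

## B Nonconvex parameter sets

Convexity of $\Theta$ was used only to prove (3). For an arbitrary compact $\Theta$, we show that (3) holds with $hw_t$ in place of $w_t$, where $h:=2\sqrt{1+SM_\mu}$. We keep the notation of Appendix A.1.

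Let $\Theta'$ be the convex hull of $\Theta$. The convex function $L_t$ attains its maximum over $\Theta'$ at a point of $\Theta$. The gradient inequality at that point shows that $L_t$ varies by at most $2S\mathcal L_t$ on $\Theta'$. By convexity of $L_t$, for every $\theta_0\in\Theta'$ we then have $L_t\le L_t(\theta_0)+d$ on $(1-\epsilon)\theta_0+\epsilon\Theta'$. With $\pi$ uniform on $\Theta'$, the proof of (7) therefore gives $L_t(\theta^*)-L_t(\theta_0)\le W_t$ simultaneously for all $\theta_0\in\Theta'$.

In particular, $f(1)-f(1/2)\le W_t$. Also $f(0)\le f(1)$, by the definition of $\hat\theta_t$. Using (8) and $e^{-mu}\ge(1-2u)^{m/2}$ on $[0,1/2)$,
$$2W_t\ge f(0)+f(1)-2f(\tfrac12)=\int_0^{1/2}\!\!\int_0^{1/2}f''(u+u')\,du\,du'\ge f''(0)\Big(\int_0^{1/2}e^{-mu}du\Big)^2\ge\frac{f''(0)}{(2+m)^2}.$$
Since $h^2=2(2+m)$, it follows that $\|\eta\|_{\hat H_t}\le hc_t$, as claimed.

The selection rule (1) is unchanged when $(w_t,z_t)$ is replaced by $(hw_t,z_t/h)$. The proof of Theorem 1 thus applies with $h\bar\beta$ in place of $\bar\beta$ and with $p=\mathbb P(\mathcal N(0,1)\ge h)$. It gives (4) with $h\bar\beta$ in place of $\bar\beta$ and $1+2/p$ in place of $14$. Both changes depend only on $SM_\mu$, the second exponentially, so the rate in Theorem 1 holds for every compact $\Theta$. ∎
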